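# Stable classification with less inflation and fewer labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soloff, Barber and Willett showed that bagging any classifier and applying the $\varepsilon$-inflated argmax gives selection stability $\delta\asymp 1/(n\varepsilon^2)$ on every data set. We strengthen their theorem in three ways, stated here for bags of size $n/2$ drawn without replacement. First, we construct a deterministic classifier with exactly the same assumption-free guarantee. Its output is always a subset of theirs, and its expected inflation is $O(\varepsilon^2)$ rather than $\varepsilon$ on i.i.d. data from any distribution. Second, we show that their own classifier has expected instability $O(1/(n\varepsilon))$ on such data. Third, we give a randomized rule that attains both the worst-case rate and this faster rate while never returning more than two labels. The bounds hold for every base algorithm, with constants that do not depend on the number of classes. Matching lower bounds show that the rates are optimal and that one label does not suffice.

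## 1 Introduction

A prediction is hard to trust if it hinges on a single training point. The theory of algorithmic stability (Bousquet and Elisseeff, 2002) makes this concern precise for real-valued outputs. Labels are more difficult, because a tiny change in the class scores can change the winner. Soloff, Barber and Willett (2024c), henceforth SBW, addressed this by returning a set of labels. They stabilize the scores by bagging and then report the labels that nearly win. On every data set, the resulting set intersects most of its leave-one-out counterparts.

The price is ambiguity. To reach instability $\delta$, their method uses a tolerance of order $(n\delta)^{-1/2}$, and it may return every label. In this paper we determine how much of this ambiguity is needed. On average, the right tolerance has order $(n\delta)^{-1}$. If randomization is allowed, the right number of labels is two.

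### 1.1 Problem setting

Let $\mathcal D$ be a data set of $n$ points in $\mathcal X\times[L]$, where $2\le L<\infty$, and fix a test point $x$. A base algorithm $\mathcal A$ returns scores $\mathcal A(\mathcal D)(x)$ in the probability simplex $\Delta_{L-1}$. The bagged scores are
$$w=\mathbb E_r[\mathcal A(\mathcal D^r)(x)],$$
where the bag $r$ is a uniform sample of $m$ indices. Any internal randomness of $\mathcal A$ is also averaged out. Unless stated otherwise we use *subbagging*, meaning sampling without replacement. Let $p$ be the probability that a given index is in the bag, so $p=m/n$ for subbagging and $p=1-(1-1/n)^m$ for the bootstrap. We write $w^{\setminus i}$ for the bagged scores of the data set $\mathcal D^{\setminus i}$ with point $i$ deleted, and $\|\cdot\|$ for the Euclidean norm.

If a classifier returns the label sets $\hat S$ on $\mathcal D$ and $\hat S^{\setminus i}$ on $\mathcal D^{\setminus i}$, its *instability* is
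$$\operatorname{inst}(\mathcal D)=\frac1n\sum_{i=1}^n\mathbb P\{\hat S\cap\hat S^{\setminus i}=\varnothing\}.$$
As in SBW, the probability is over the classifier's random seed, if it has one, and the two runs share this seed. The classifier has *selection stability* $\delta$ at sample size $n$ if $\operatorname{inst}(\mathcal D)\le\delta$ for all $\mathcal D$ and $x$.

The inflated argmax of SBW is
$$\operatorname{argmax}^\varepsilon(w)=\{j:\operatorname{dist}(w,R_j^\varepsilon)<\varepsilon\},\qquad R_j^\varepsilon=\Big\{v\in\mathbb R^L:v_j\ge\max_{\ell\ne j}v_\ell+\varepsilon/\sqrt2\Big\}.$$
We use two known results. For subbagging and for the bootstrap, every data set satisfies
$$\frac1n\sum_i\|w-w^{\setminus i}\|^2\le\beta^2:=\frac{1-1/L}{n-1}\cdot\frac p{1-p}\tag{1}$$
(Soloff et al., 2024b, Theorem 6). Also, by SBW (Theorem 9),
$$\|v-w\|<\varepsilon\ \Longrightarrow\ \operatorname{argmax}^\varepsilon(v)\cap\operatorname{argmax}^\varepsilon(w)\ne\varnothing.\tag{2}$$
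These give the main theorem of SBW: the classifier $\operatorname{argmax}^\varepsilon(w)$ has selection stability $\delta=\beta^2/\varepsilon^2$.

### 1.2 Overview of main results

Our results rest on one quantity. For a map $\psi:\Delta_{L-1}\to\mathbb R^L$, define the *leave-one-out energy*
$$G_\psi(\mathcal D)=\frac1{|\mathcal D|}\sum_i\big\langle\psi(w)-\psi(w^{\setminus i}),\,w-w^{\setminus i}\big\rangle .$$
Let $j^*(w)$ be the smallest index maximizing $w$, and let $e(w)$ be the corresponding basis vector. The energy $G_e$ counts only the deletions that change the winner. We use it, together with a smoothed version, to choose the inflation from the data.

**Definition 1 (Calibrated inflated argmax).** Fix $\varepsilon,\delta>0$ and the universal constants $M=10^9$, $K=10^{12}$. Let $\pi(w)$ be the Euclidean projection of $w/(M\varepsilon)$ onto $\Delta_{L-1}$. On any data set $\mathcal D$ with more than $m$ points, return $\operatorname{argmax}^{\hat\varepsilon}(w)$, where
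$$\hat\varepsilon(\mathcal D)=\min\Big\{\varepsilon,\ K\Big(\varepsilon^2+\frac{G_e(\mathcal D)+G_\pi(\mathcal D)}{\delta}\Big)\Big\}.$$

The table summarizes our results for $m=n/2$, up to universal constants. Its rows concern the calibrated rule, the original rule of SBW, and a new two-label rule, respectively.

| | SBW | This paper |
|---|---|---|
| Inflation giving stability $\delta$ on every data set | $(n\delta)^{-1/2}$ | never more, and $(n\delta)^{-1}$ on average (Theorem 4) |
| Expected instability at fixed $\varepsilon$ | $1/(n\varepsilon^2)$ | $1/(n\varepsilon)$ (Corollary 6) |
| Number of labels returned | up to $L$ | at most 2 (Theorem 9) |

Theorem 10 shows that each entry in the last column is optimal.

## 2 Framework: stability on a typical data set

The rate $\beta^2/\varepsilon^2$ is attained on some data sets. We will show that such data sets are rare in the following sense.

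**Definition 2 (Sampling from a pool).** We say that $\mathcal D$ is *drawn from a pool of size* $N\ge n$ if it is a uniform sample without replacement from a fixed list of $N$ points. We write $N=\infty$ if $\mathcal D$ is an i.i.d. sample from some distribution.

### 2.1 Interpreting the definition

The pool, the test point and the base algorithm may all be chosen adversarially. The case $N=n$ is an arbitrary fixed data set. A finite $N>n$ describes a training set obtained by randomly splitting an arbitrary larger one.

To measure ambiguity, define
$$\operatorname{gap}_j(w)=\max_\ell w_\ell-w_j .$$
The *slack* of an output $\hat S$ is the largest gap among its labels (zero if $\hat S$ is empty). A classifier has *margin* $\gamma$ if its slack is always less than $\gamma$.

### 2.2 From energy to selection stability

For any $v,w$,
$$\langle e(w)-e(v),w-v\rangle=\operatorname{gap}_{j^*(v)}(w)+\operatorname{gap}_{j^*(w)}(v).\tag{3}$$
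Let $g_i=\operatorname{gap}_{j^*(w^{\setminus i})}(w)$ be the amount by which the $i$th leave-one-out winner trails on the full data. Then
$$0\le g_i\le\langle e(w)-e(w^{\setminus i}),w-w^{\setminus i}\rangle\le\sqrt2\,\|w-w^{\setminus i}\|.\tag{4}$$

**Proposition 3.** The set $\operatorname{argmax}^\varepsilon(w)$ is nondecreasing in $\varepsilon$, and
$$\operatorname{gap}_j(w)<(1-1/\sqrt2)\varepsilon\ \Longrightarrow\ j\in\operatorname{argmax}^\varepsilon(w)\ \Longrightarrow\ \operatorname{gap}_j(w)<\varepsilon/\sqrt2.\tag{5}$$
Consequently, the classifier $\operatorname{argmax}^\varepsilon(w)$ satisfies $\operatorname{inst}(\mathcal D)\le 1.71\,G_e(\mathcal D)/\varepsilon$.

Monotonicity and the second implication are due to SBW. We include their short proofs.

*Proof.* The set $R_j^\varepsilon$ is $R_j^0$ translated by a vector of length $\varepsilon/\sqrt2$ along coordinate $j$. Hence $\operatorname{dist}(w,R_j^\varepsilon)-\varepsilon$ decreases in $\varepsilon$.

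Raising $w_j$ by $\operatorname{gap}_j(w)+\varepsilon/\sqrt2$ gives a point of $R_j^\varepsilon$, which proves the first implication. If $j\ne j^*(w)$, any move into $R_j^\varepsilon$ raises $w_j-w_{j^*(w)}$ by at least this amount. Its length is therefore at least $\operatorname{gap}_j(w)/\sqrt2+\varepsilon/2$, which proves the second.

If the outputs at $v$ and $w$ are disjoint, both gaps in (3) are at least $(1-1/\sqrt2)\varepsilon$. The last claim follows from Markov's inequality, since $1/(2-\sqrt2)<1.71$. ∎

## 3 Methodology: the same stability with less ambiguity

We first state our main theorem, and then describe the bound behind it and its other consequences.

**Theorem 4.** Let $n\ge4$, $m\le n/2$, $\varepsilon>0$ and $\delta=\beta^2/\varepsilon^2$. For any base algorithm, the calibrated inflated argmax has the following properties.

1. On every data set, $\operatorname{argmax}(w)\subseteq\hat S\subseteq\operatorname{argmax}^\varepsilon(w)$.
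2. It has selection stability $\delta$ at sample size $n$.
3. If $\mathcal D$ is drawn from a pool of size $N\in[2n,\infty]$, then $\mathbb E\,\hat\varepsilon\le 24K\varepsilon^2/\sqrt p$.

Parts 1 and 2 make no assumption on the data, and $\delta$ is exactly the value in SBW. Sampling enters only in part 3, which measures the gain. That gain also appears in the output: by (5), the expected slack is $O(\varepsilon^2/\sqrt p)$. In contrast, $\operatorname{argmax}^\varepsilon$ can have slack $\varepsilon/4$ even when the scores do not depend on the data.

### 3.1 The energy of subbagged scores

**Theorem 5.** Let $m\le n-2$, and let $\mathcal D$ be drawn from a pool of size $N\in[n,\infty]$. For any base algorithm and any measurable $\psi$ with $\sup_v\|\psi(v)\|\le1$,
$$\mathbb E\,G_\psi(\mathcal D)\le\Gamma_N:=\frac{\sqrt p}{n-m-1}\sqrt{\frac{N-m}{N-n+1}},$$
where the last factor is $1$ if $N=\infty$.

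For $m=n/2$, combining (1) with the Cauchy–Schwarz inequality gives only $G_\psi=O(n^{-1/2})$. Theorem 5 gives $O(n^{-1})$ on average once $N\ge2n$, even for discontinuous $\psi$. With Proposition 3, it sharpens the guarantee for the unmodified method.

**Corollary 6.** In the setting of Theorem 5, the classifier $\operatorname{argmax}^\varepsilon(w)$ satisfies
$$\mathbb E\operatorname{inst}(\mathcal D)\le\min\Big\{\frac{\beta^2}{\varepsilon^2},\ \frac{1.71\,\Gamma_N}{\varepsilon}\Big\}.$$

For example, take i.i.d. data and the sizes in the experiment of SBW: $n=60{,}000$, $m=n/2$ and $L=10$. To bound the expected instability by $0.05$, the first term requires $\varepsilon\approx0.017$. The second requires $\varepsilon\approx0.0008$.

### 3.2 Calibrating the inflation

The difficulty in Theorem 4 is part 2. Property (2) requires both $\mathcal D$ and $\mathcal D^{\setminus i}$ to inflate, but $\mathcal D^{\setminus i}$ must make this decision without seeing point $i$. We show that when $\mathcal D$ needs full inflation, most leave-one-out data sets can detect this from their own deletions. The exceptions are controlled by two orthogonal components of the base algorithm's variance. The two counts therefore add up to at most $n\delta$, with no loss in the constant.

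Keeping this exact constant is what makes $M$ and $K$ large in our proof. If we allow a factor of two in the worst-case slack, there is a much simpler rule with small constants.

**Proposition 7 (Quantile rule).** Let $\delta\in(0,1)$. On a data set of size $n$, let $\hat\gamma$ be the $(\lfloor n\delta\rfloor+1)$th largest of $g_1,\dots,g_n$, and return $\{j:\operatorname{gap}_j(w)\le\hat\gamma\}$. This rule has selection stability $\delta$ at every sample size $n\ge m+2$. It always satisfies $\hat\gamma\le\sqrt2\,\beta/\sqrt\delta$, and $\mathbb E\,\hat\gamma\le\Gamma_N/\delta$ in the setting of Theorem 5.

*Proof.* If $g_i\le\hat\gamma$, both outputs contain $j^*(w^{\setminus i})$. This fails for at most $n\delta$ indices. Moreover, $n\delta\hat\gamma^2\le\sum_ig_i^2$ and $n\delta\hat\gamma\le\sum_ig_i$. Apply (4), followed by (1) and Theorem 5 respectively. ∎

### 3.3 Returning at most two labels

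For $z\in\mathbb R^L$, let $c(z)$ be the unique solution of $\sum_j(z_j-c)_+^3=1$, and put $q_j(z)=(z_j-c(z))_+^3$. Up to scaling, $q$ is the $4/3$-entmax of Peters et al. (2019).

**Definition 8 (Two-label rule).** Fix $\gamma>0$. Let the seed consist of independent standard exponential variables $\zeta_{bj}$, for $b\in\{1,2\}$ and $j\in[L]$. Return $\hat S=\{\hat y_1,\hat y_2\}$, where
$$\hat y_b=\operatorname{argmax}_j\ q_j(w/\gamma)/\zeta_{bj}.$$

**Theorem 9.** The two-label rule has margin $\gamma$. For any base algorithm and every data set, under subbagging or the bootstrap,
$$\operatorname{inst}(\mathcal D)\le\frac{36\beta^2}{\gamma^2},\qquad\frac1n\sum_i\mathbb P\{\hat S\ne\hat S^{\setminus i}\}\le\frac{12\beta}\gamma.$$
In the setting of Theorem 5, it also satisfies $\mathbb E\operatorname{inst}(\mathcal D)\le125\,\Gamma_N/\gamma$.

With $\gamma=\varepsilon/4$, both labels lie in $\operatorname{argmax}^\varepsilon(w)$ by (5). Thus all but two labels of the inflated argmax can be discarded, at the cost of a universal constant in both bounds of Corollary 6. The second inequality also bounds the mean Jaccard distance between $\hat S$ and $\hat S^{\setminus i}$. This gives, for a randomized rule, the stricter kind of stability that SBW raise as an open direction.

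### 3.4 Optimality

**Theorem 10.** There is a universal $c_0>0$ such that the following holds for $2\le m\le n/2$ and $L\ge2$. In each part, there is a base algorithm, and where relevant an i.i.d. data distribution, for which the claim holds for all classifiers of the stated type, including randomized ones.

1. Let $1/(4m)\le\delta\le1/8$. Any classifier with selection stability $\delta$ at sample size $n$ has expected slack at least $c_0\sqrt p/(n\delta)$ at sample size $n$ or $n-1$.
2. Let $1/n\le112\gamma\le p$. Any classifier with margin $\gamma$ has $\mathbb E\operatorname{inst}(\mathcal D)\ge c_0\sqrt p/(n\gamma)$. If also $112\gamma\ge\sqrt{p/n}$, then $\operatorname{inst}(\mathcal D)\ge c_0p/(n\gamma^2)$ for some $\mathcal D$.
3. Let $\sqrt{p/n}\le\gamma\le1/8100$. Any rule with margin $\gamma$ that maps $w$ and a seed to a single label has $\operatorname{inst}(\mathcal D)\ge c_0\sqrt{p/n}/\gamma$ for some $\mathcal D$.

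For $\delta=\beta^2/\varepsilon^2$, part 1 has order $\varepsilon^2/\sqrt p$. This matches Theorem 4, whose proof gives the same order at sample size $n-1$ when $n\ge6$. Part 2 matches Corollary 6 and Theorem 9, and shows that the faster rate cannot hold on every data set. Part 3 shows that with one label, the rate $(\beta/\gamma)^2$ degrades to at least $\beta/\gamma$, up to constants.

## 4 Discussion

**Related work.** Assumption-free stability of bagging was established by Soloff et al. (2024a,b). Barber and Samworth (2026) extend the mean-square bound to general ensembles and perturbations. The inflated argmax has been carried over to model selection (Adrian et al., 2025) and ranking (Liang et al., 2025), and studied empirically by Edelhertz et al. (2026). The selection guarantees for bagging in this line of work pass through (1) and Markov's inequality, and so scale as $\varepsilon^{-2}$.

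Several of our ingredients come from elsewhere. That subbagging damps high-order interactions goes back to Hoeffding (1948); see Su et al. (2026) for a recent account. We combine this with summation by parts, and the resulting $1/\varepsilon$ dependence is analogous to Doob's upcrossing inequality. Calibrating to local sensitivity recalls Nissim et al. (2007). Step 2 of Appendix A.3 is a weak form of the level-one inequality (O'Donnell, 2014). Our lower bounds use threshold examples of the kind used by Soloff et al. (2024a).

Epasto et al. (2020) constructed a sparse soft-max with a dimension-free Lipschitz constant from $\ell_2$ to $\ell_1$. Their map, combined with correlated sampling (Kleinberg and Tardos, 2002; Daliri et al., 2025), would serve equally well for the worst-case bounds in Theorem 9. The faster rate needs the additional inequality in Lemma 11(b). Its proof uses a regularized projection onto a permutahedron, a tool familiar from Blondel et al. (2020).

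**Overview, limitations and open questions.** We have found the optimal order of the slack needed for selection stability, and the smallest set size that attains the optimal stability rates. The constants in Definition 1 are far too large for practical use; Corollary 6 and Proposition 7 are the results with small constants. Like the main theorem of SBW, our theorems concern exact bagging. Appendix C extends the rate in Corollary 6 to finitely many bags, but we have not done this for the calibrated rules. The faster rate is false for the bootstrap (Appendix B). We do not know whether one rule can combine two labels, stability on every data set, and optimal expected slack.

## A Proofs

### A.1 Proof of Theorem 5

It suffices to treat finite $N$. For i.i.d. data, condition on a pool of $N$ i.i.d. points and let $N\to\infty$.

**Step 1: operators on subsets.** Give the $\mathbb R^L$-valued functions on $s$-subsets of $[N]$ the $L^2$ inner product of the uniform distribution. Define an averaging operator from level $s$ to level $s+1$, and a Laplacian, by
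$$(Uf)(T)=\frac1{s+1}\sum_{i\in T}f(T\setminus\{i\}),\qquad\Lambda f=\sum_\tau(f-f\circ\tau),$$
where $\tau$ ranges over the transpositions of $[N]$. Since $U$ commutes with permutations, it commutes with $\Lambda$. The adjoint $U^*$ averages over the $N-s$ ways to add a point. Hence, on level $s<N$,
$$U^*U=I-\frac{\Lambda}{(s+1)(N-s)}.\tag{6}$$
On level $s$, the operator $\Lambda$ is the Laplacian of the Johnson graph. Its eigenvalues are $\ell(N+1-\ell)$ for $0\le\ell\le\min(s,N-s)$ (Brouwer et al., 1989, Theorem 9.1.2). In particular, every nonzero eigenvalue is at least $N$.

Let $W_s(T)$ be the subbagged scores of the points indexed by $T$. These do not depend on the order of the points. We have $W_{s+1}=UW_s$ for $s\ge m$, and $\|W_m\|\le1$.

**Step 2: subbagging controls the Laplacian.** Suppose $\Lambda f=tNf$ on level $s$, with $t\ge1$. By (6) and Bernoulli's inequality,
$$\|Uf\|^2=\Big(1-\frac{tN}{(s+1)(N-s)}\Big)\|f\|^2\le\Big(\frac{s(N-s-1)}{(s+1)(N-s)}\Big)^t\|f\|^2.$$
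Over $s=m,\dots,n-2$, the fractions on the right have product
$$\rho^2:=\frac{m(N-n+1)}{(n-1)(N-m)},\qquad\text{with}\quad1-\rho^2=\frac{N(n-m-1)}{(n-1)(N-m)}>0.$$
Writing $\rho=\exp(-u)$, we have $t\rho^t(1-\rho^2)/\rho=2t\rho^t\sinh u\le2\rho^t\sinh(tu)\le1$. Decomposing $W_m$ into orthogonal eigenspaces of $\Lambda$ therefore gives
$$\|\Lambda W_{n-1}\|\le N\sup_{t\ge1}t\rho^t\le\frac{N\rho}{1-\rho^2}.$$

**Step 3: summation by parts.** Since $w=\frac1n\sum_iw^{\setminus i}$, the terms of $G_\psi$ containing $\psi(w)$ sum to zero. By (6) and Step 2,
$$\mathbb E\,G_\psi=\big\langle\psi\circ W_{n-1},(I-U^*U)W_{n-1}\big\rangle\le\frac{\|\Lambda W_{n-1}\|}{n(N-n+1)}\le\frac{\sqrt{m(n-1)}}{n(n-m-1)}\sqrt{\frac{N-m}{N-n+1}}.$$
This is at most $\Gamma_N$. ∎

### A.2 Two facts about subsampling

Fix $\mathcal D$, and write $d_i=w^{\setminus i}-w$ and $h=\mathcal A(\mathcal D^r)(x)$. For $J\subseteq[n]$, let $H$ be the number of indices of $J$ that appear in the bag. Since $w^{\setminus i}=\mathbb E[h\mid i\notin r]$,
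$$\sum_{i\in J}d_i=-\frac{\operatorname{Cov}(h,H)}{1-p}.\tag{7}$$
Under subbagging $H$ is hypergeometric, so it is distributed as a sum of independent Bernoulli variables (Vatutin and Mikhailov, 1982). Its variance $\sigma^2$ and fourth central moment thus satisfy
$$\sigma^2\le|J|p,\qquad\mathbb E(H-\mathbb EH)^4\le3\sigma^4+\sigma^2.\tag{8}$$

### A.3 Proof of Theorem 4

Projections onto closed convex sets are firmly nonexpansive, so
$$\langle\pi(v)-\pi(v'),v-v'\rangle\ge M\varepsilon\|\pi(v)-\pi(v')\|^2.\tag{9}$$
By (3) and (9), every summand of $G_e$ and $G_\pi$ is nonnegative. Thus $0<\hat\varepsilon\le\varepsilon$, and part 1 follows from Proposition 3.

For part 3, we have $n\delta\ge p/(2\varepsilon^2)$ and $\Gamma_N\le4\sqrt{2p}/n$. Theorem 5 gives
$$\mathbb E\,\hat\varepsilon\le K(\varepsilon^2+2\Gamma_N/\delta)\le24K\varepsilon^2/\sqrt p.$$

We turn to part 2. If $K\varepsilon\ge1$, then $\hat\varepsilon=\varepsilon$ on every data set, and (1) and (2) apply. So assume $\varepsilon<10^{-12}$. Fix $\mathcal D$ and define
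$$a=j^*(w),\qquad b_i=j^*(w^{\setminus i}),\qquad\mathcal I=\{i:g_i>\varepsilon/4\}.$$

**Step 1: the case $|\mathcal I|\le n\delta$.** By (5), both outputs contain $b_i$ whenever $g_i\le\hat\varepsilon(\mathcal D)/4$. If $\hat\varepsilon(\mathcal D)=\varepsilon$, this fails only for $i\in\mathcal I$. Otherwise $\hat\varepsilon(\mathcal D)\ge4G_e(\mathcal D)/\delta$, so by (4) and Markov's inequality it fails for at most $n\delta$ indices.

From now on, suppose $|\mathcal I|>n\delta$. Then $G_e(\mathcal D)>\delta\varepsilon/4$, so $\hat\varepsilon(\mathcal D)=\varepsilon$.

**Step 2: the top score is bounded below.** Conditioning on whether $i\in r$ gives $w=(1-p)w^{\setminus i}+pv$ for some $v\in\Delta_{L-1}$. Hence $|d_{i,b}|\le p$ and $d_{i,b}\le2pw_b$ for every label $b$. For $i\in\mathcal I$,
$$d_{i,b_i}-d_{i,a}\ge g_i>\varepsilon/4.\tag{10}$$
With $t=\varepsilon/8$, it follows that $d_{i,b_i}\ge t$ or $d_{i,a}\le-t$. In particular $t\le p$, and so $n>n\delta\ge1/(16\varepsilon)>10^{10}$.

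Let $J$ be either $\{i:d_{i,b}\ge t\}$ or $\{i:d_{i,b}\le-t\}$. Using (7), Hölder's inequality, $\mathbb E\,h_b^{4/3}\le w_b$ and (8), we obtain
$$(|J|t)^4\le16w_b^3\big(3|J|^2p^2+|J|p\big).$$
One of the two terms on the right is at least half of the left side. Hence
$$|J|\le\frac{p\,w_b}{t^2}\Big(10\sqrt{w_b}+4(t/p)^{2/3}\Big).$$
If $\{i:d_{i,b}\ge t\}$ is nonempty, then $t/p\le2w_b$, so its size is at most $17w_b^{3/2}p/t^2$. The set $\{i:d_{i,a}\le-t\}$ has size at most $14w_ap/t^2$. Summing these bounds gives
$$\frac p{2\varepsilon^2}\le n\delta<|\mathcal I|\le31\cdot64\,\sqrt{w_a}\,\frac p{\varepsilon^2}.$$
Therefore $w_a\ge6\cdot10^{-8}$.

**Step 3: at most $n\delta$ indices are exceptional.** Use the notation of Appendix A.1 with $N=n$. Write $W_m=\sum_\ell f_\ell$, where $f_\ell$ has eigenvalue $\ell(n+1-\ell)$, and put $V_\ell=\|f_\ell\|^2$. (If $m=1$, set $f_2=0$.) Since $f_0=w$,
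$$V_1+V_2\le1-\|w\|^2\le1-1/L.$$
By the list of eigenvalues, only the components $\ell\le1$ survive on level $n-1$, and only $\ell\le2$ survive on level $n-2$. Multiplying the factors in (6) gives
$$\sum_i\|d_i\|^2=\kappa V_1,\qquad\kappa:=\frac{np}{(n-1)(1-p)}\ge p.$$
Note that $n\delta=\kappa(1-1/L)/\varepsilon^2$.

On level $n-2$, the operator $U^*U$ multiplies the component $\ell=1$ by $\frac{n-2}{2(n-1)}$. The result, evaluated at $[n]\setminus\{i,j\}$, is $(d_i+d_j)/2$. The scores with both $i$ and $j$ deleted are therefore
$$w^{\setminus ij}=w+\frac{n-1}{n-2}(d_i+d_j)+Q_{ij},\tag{11}$$
where $Q$ is the component $\ell=2$. For that component, the factor in (6) is $\frac{(s-1)(n-s-2)}{(s+1)(n-s)}$. Multiplying over $s=m,\dots,n-3$ gives
$$\sum_{i\ne j}\|Q_{ij}\|^2=\frac{2n(n-1)m(m-1)}{(n-2)(n-3)(n-m)(n-m-1)}V_2\le9p^2V_2.$$

Call $i$ *exceptional* if $\|d_i\|\ge\varepsilon$, or if $\|Q_{ij}\|>\varepsilon/20$ for at least $n\delta/4$ indices $j$. The first condition holds for at most $\kappa V_1/\varepsilon^2$ indices. The second holds for at most
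$$\frac{14400\,p^2V_2}{n\delta\varepsilon^2}\le28800\,pV_2\le\frac{\kappa V_2}{\varepsilon^2}$$
indices. In total, at most $\kappa(V_1+V_2)/\varepsilon^2\le n\delta$ indices are exceptional.

**Step 4: every other index inflates fully.** Fix a non-exceptional $i$. At most $n\delta/4$ indices $j$ have $\|d_j\|\ge2\varepsilon$. So at least $n\delta/2-1\ge n\delta/4$ indices $j\in\mathcal I\setminus\{i\}$ satisfy both $\|d_j\|<2\varepsilon$ and $\|Q_{ij}\|\le\varepsilon/20$.

Take such a $j$, and put $v=w^{\setminus i}$, $v'=w^{\setminus ij}$ and $b=b_j$. By (11),
$$\|v'-v-d_j\|\le\frac{3\varepsilon}{n-2}+\frac\varepsilon{20}\le\frac\varepsilon{10}.$$
Together with (10), this gives
$$(v'_b-v'_a)-(v_b-v_a)\ge\varepsilon/4-\sqrt2\,\varepsilon/10\ge\varepsilon/10.\tag{12}$$

Both $v$ and $v'$ are within $4\varepsilon$ of $w$, and $w_b\ge w_a-3\varepsilon$ by (4). Put $\tau_0=w_a-7\varepsilon\ge5\cdot10^{-8}$. For $z\in\{v,v'\}$, we then have $z_a,z_b\ge\tau_0$. At most $1/\tau_0$ coordinates of $z$ exceed $\tau_0$, each by at most $11\varepsilon$, so
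$$\sum_\ell(z_\ell-\tau_0)_+\le11\varepsilon/\tau_0<M\varepsilon.$$
The projection has the form $\pi_\ell(z)=(z_\ell-\tau)_+/(M\varepsilon)$, where $\sum_\ell(z_\ell-\tau)_+=M\varepsilon$. Thus $\tau<\tau_0$, and
$$\pi_b(z)-\pi_a(z)=\frac{z_b-z_a}{M\varepsilon}.$$
By (12), $\|\pi(v)-\pi(v')\|^2\ge1/(200M^2)$. By (9), the index $j$ contributes at least $\varepsilon/(200M)$ to the sum defining $G_\pi(\mathcal D^{\setminus i})$.

It follows that $G_\pi(\mathcal D^{\setminus i})\ge\delta\varepsilon/(800M)$, and hence $\hat\varepsilon(\mathcal D^{\setminus i})=\varepsilon$. Since also $\hat\varepsilon(\mathcal D)=\varepsilon$ and $\|d_i\|<\varepsilon$, the two outputs intersect by (2). Only exceptional indices can give disjoint outputs, which completes the proof. ∎

### A.4 Proof of Theorem 9

**Lemma 11.** (a) For all $z,z'\in\mathbb R^L$, we have $\|q(z)-q(z')\|_1\le6\|z-z'\|$.

(b) There is a continuous map $u:\mathbb R^L\to\mathbb R^L$ with $\|u(z)\|^2\le48$ such that, for all $z,z'$,
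$$\|q(z)-q(z')\|_1^2\le18\,\langle u(z)-u(z'),z-z'\rangle.$$

We first deduce the theorem. Since $c(z)\ge\max_jz_j-1$, any label with $q_j(w/\gamma)>0$ has gap less than $\gamma$.

Suppose one label is selected from each of two probability vectors as in Definition 8, using the same exponential variables. If the vectors have total variation distance $D$, the labels agree with probability at least $(1-D)/(1+D)\ge1-2D$ (Daliri et al., 2025, Theorem 3). Put $\theta_i=\|q(w/\gamma)-q(w^{\setminus i}/\gamma)\|_1$. Disjoint outputs require both independent draws to disagree, and unequal outputs require at least one to disagree. Thus
$$\mathbb P\{\hat S\cap\hat S^{\setminus i}=\varnothing\}\le\theta_i^2,\qquad\mathbb P\{\hat S\ne\hat S^{\setminus i}\}\le2\theta_i.$$
Part (a) and (1) give the two worst-case bounds. Part (b) gives $\operatorname{inst}(\mathcal D)\le18\sqrt{48}\,G_\psi(\mathcal D)/\gamma$ with $\psi(w)=u(w/\gamma)/\sqrt{48}$. Theorem 5 completes the proof, since $18\sqrt{48}<125$. ∎

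*Proof of Lemma 11.* **Step 1: differentiating $q$.** Put $y_j(z)=(z_j-c(z))_+$, so that $\sum_jy_j^3=1$. The function $c$ is continuously differentiable by the implicit function theorem. Along $z_t=z+td$, where $d=z'-z$,
$$\dot q_j=3y_j^2(d_j-\dot c),\qquad\dot c=\frac{\sum_jy_j^2d_j}{\sum_jy_j^2}.$$
Hence $\|\dot q\|_1\le6\sum_jy_j^2|d_j|\le6(\sum_jy_jd_j^2)^{1/2}$, and
$$\|q(z)-q(z')\|_1^2\le36\int_0^1\sum_jy_j(z_t)\,d_j^2\,dt.\tag{13}$$
Since $y_j\le1$, this proves (a).

**Step 2: defining $u$.** Let $\mathcal P$ be the set of nonnegative vectors $u$ such that $\sum_{j\in S}u_j\le6|S|^{1/3}$ for every $S\subseteq[L]$, with equality for $S=[L]$. Let $u(z)$ maximize
$$\langle u,z\rangle-\tfrac23\sum_ju_j^{3/2}$$
over $\mathcal P$. By strict concavity and compactness, the maximizer is unique and continuous in $z$.

Put $\lambda_k=6(k^{1/3}-(k-1)^{1/3})$. This sequence is strictly decreasing, with $\lambda_{k+1}\le2k^{-2/3}$ and
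$$\|\lambda\|^2\le36+\int_1^\infty4t^{-4/3}\,dt=48.$$
If $u\in\mathcal P$ is sorted in decreasing order, its partial sums are at most those of $\lambda$. Abel summation gives $\|u\|^2\le\sum_ku_k\lambda_k$, so $\|u\|^2\le48$.

Write $u=u(z)$, $u'=u(z')$, and $\xi=\sqrt u$, $\xi'=\sqrt{u'}$ coordinatewise. Adding the optimality conditions $\langle z-\xi,u'-u\rangle\le0$ and $\langle z'-\xi',u-u'\rangle\le0$ gives
$$\langle u-u',z-z'\rangle\ge\sum_j(\xi_j+\xi'_j)(\xi_j-\xi'_j)^2.\tag{14}$$

**Step 3: showing that $q(z)=q(\xi)$.** Relabel so that $u_1\ge\dots\ge u_L$, and let $k\ge1$ be the smallest index with $u_1+\dots+u_k=6k^{1/3}$. Then $u_k\ge\lambda_k>0$, and $u_{k+1}\le\lambda_{k+1}<\lambda_k$ if $k<L$. A nonempty set $S$ whose constraint is tight consists of $|S|$ largest coordinates and has $|S|\ge k$. It therefore contains $[k]$.

Consequently, moving a little mass from any $j\le k$ to any other coordinate stays within $\mathcal P$. By optimality, $z_j-\xi_j$ has a common value $\mu$ for $j\le k$, and
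$$z_\ell-\mu\le\xi_\ell\le\tau:=\sqrt2\,k^{-1/3}\qquad\text{for }\ell>k.$$
Hölder's inequality gives $6k^{1/3}=\sum_{j\le k}\xi_j^2\le k^{1/3}\|\xi_{[k]}\|_3^2$. Hence $\|\xi_{[k]}\|_3\ge\sqrt6$, and
$$\|(\xi_{[k]}-\tau)_+\|_3\ge\sqrt6-\sqrt2>1.$$
Thus $c(\xi)>\tau$. It follows that $(z_j-\mu-c(\xi))_+=(\xi_j-c(\xi))_+$ for every $j$, so $q(z)=q(\xi)$. Likewise, $q(z')=q(\xi')$.

**Step 4: combining the bounds.** Every point $\xi_t$ on the segment from $\xi$ to $\xi'$ is nonnegative and has $\|\xi_t\|_3\ge\sqrt6/2>1$. Hence $c(\xi_t)>0$ and $y_j(\xi_t)\le\xi_{t,j}$. Applying (13) to this segment gives
$$\|q(\xi)-q(\xi')\|_1^2\le18\sum_j(\xi_j+\xi'_j)(\xi_j-\xi'_j)^2.$$
Together with Step 3 and (14), this proves (b). ∎

### A.5 Proof of Theorem 10

**The construction.** All training points have the same features and have label 1 or 2. Call those with label 1 *marked*. On a bag with $H$ marked points, the base algorithm returns
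$$\Big(\frac{1+\phi(H)}2,\frac{1-\phi(H)}2,0,\dots,0\Big),\qquad\phi(H)=\tfrac12\mathbf 1\{H>t\}+b,$$
where $b\in[-1,1/2]$. Let $F(s,k)$ be the value of $w_1-w_2$ on a data set of size $s$ with $k$ marked points. For given $k$ and $t$, we can choose $b$ so that $F(n,k)$ takes any value in $[-1/2,1/2]$.

Let $C_k=\operatorname{Cov}(\phi(H),H)\ge0$, computed at size $n$ with $k$ marked points. By (7),
$$F(n,k)-F(n-1,k-1)\ge\frac{C_k}k,\qquad F(n-1,k)-F(n,k)\ge\frac{C_k}n.\tag{15}$$
Call $k$ *admissible* if $1/(2p)\le k\le n/2$. In that case
$$\sigma^2=kp\Big(1-\frac kn\Big)\frac{n-m}{n-1}\ge\frac{kp}4\ge\frac18.$$
By (8), the fourth central moment of $H$ is at most $11\sigma^4$. Hölder's inequality gives $\mathbb E|H-kp|\ge\sigma/\sqrt{11}\ge\sqrt{kp}/7$. Therefore
$$C_k\ge\tfrac12\big(\mathbb E(H-kp)_+-|t-kp|\big)\ge\frac{\sqrt{kp}}{28}-\frac{|t-kp|}2.\tag{16}$$

In parts 1 and 2 we take $t=kp$, and the distribution marks each point independently with probability $k/n$. The number of marked points has mode $k$. By Chebyshev's inequality, it lies with probability at least $3/4$ in a set of at most $5\sqrt k$ integers. Thus
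$$\mathbb P\{\operatorname{Bin}(n-1,k/n)=k-1\}=\mathbb P\{\operatorname{Bin}(n,k/n)=k\}\ge\frac1{7\sqrt k}.\tag{17}$$

**Part 1.** Take $k=\lfloor4n\delta\rfloor\ge2n\delta$, which is admissible, and set $F(n,k)=\alpha:=\sqrt{p/k}/56$. By (15) and (16), $F(n-1,k-1)\le-\alpha$. So every label has gap at least $\alpha$ in one of these two situations.

Arrange $k$ marked and $n-k$ unmarked points uniformly at random, and delete a uniformly chosen marked point. The smaller data set is also uniformly arranged. The two outputs are disjoint with probability at most $n\delta/k\le1/2$, so their expected slacks sum to at least $\alpha/2$. By (17), the unconditional expected slacks at sizes $n$ and $n-1$ sum to at least
$$\frac\alpha{14\sqrt k}\ge\frac{\sqrt p}{3136\,n\delta}.$$

**Part 2.** Put $\eta=112\gamma$ and $\omega=\min\{p/\eta^2,\,n^2\eta^2/p\}\in[1/p,n]$. Then $k=\lfloor\min\{\omega,n/2\}\rfloor$ is admissible and lies in $[\omega/4,\omega]$. A classifier with margin $\gamma$ can return only label 1 when $F\ge\gamma$, and only label 2 when $F\le-\gamma$.

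If $\eta^2\ge p/n$, set $F(n,k)=\gamma$. Deleting a marked point lowers $F$ by at least $\sqrt{p/k}/28\ge2\gamma$. A data set with $k$ marked points then has instability at least $k/n\ge p/(4n\eta^2)$.

If $\eta^2<p/n$, set $F(n,k)=-\gamma$. Deleting an unmarked point raises $F$ by at least $\sqrt{kp}/(28n)\ge2\gamma$. A data set with $k$ marked points then has instability at least $1/2$.

In both cases, (17) gives $\mathbb E\operatorname{inst}(\mathcal D)\ge\sqrt p/(14n\eta)$.

**Part 3.** Put $k_0=\lfloor n/2\rfloor$ and $t=k_0p$, and set $F(n,k_0)=\gamma$. The assumptions on $\gamma$ give
$$\nu:=\Big\lceil\frac{80\gamma n}{\sqrt m}\Big\rceil\le\frac{81\gamma n}{\sqrt m}\le\frac n{100\sqrt m}.$$
Every integer $k\in[k_0-\nu,k_0]$ is at least $n/4$ and is admissible. By (16), $C_k\ge\sqrt m/56-\sqrt m/200\ge\sqrt m/80$. By (15), $F(n,k)-F(n,k-1)\ge\sqrt m/(40n)$ for $k_0-\nu<k\le k_0$. Hence $F(n,k_0-\nu)\le-\gamma$.

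The selected label must therefore change somewhere along the path
$$(n,k_0),\ (n-1,k_0-1),\ (n,k_0-1),\ \dots,\ (n,k_0-\nu).$$
On one of its $2\nu$ edges, the label changes with probability at least $1/(2\nu)$. Each edge is realized by at least a quarter of the deletions from its larger data set. That data set has instability at least $1/(8\nu)\ge\sqrt{p/n}/(648\gamma)$. ∎

## B The faster rate fails for the bootstrap

Use the bootstrap with $m=n$, and draw the features from a nonatomic distribution. Let $H$ be the number of distinct points in the bag, and use the base algorithm of Appendix A.5 with $t=\mathbb EH$. The bagged scores are then almost surely constant at each sample size.

By symmetry and (7) with $J=[n]$, every deletion lowers $w_1-w_2$ by
$$\alpha=\frac{\mathbb E|H-\mathbb EH|}{4n(1-p)}.$$
The variable $(H-\mathbb EH)/\sqrt n$ has a nondegenerate normal limit (Weiss, 1958). Hence $\alpha\ge c_1/\sqrt n$ for some $c_1>0$ and all large $n$.

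Choose $b$ so that $w_1-w_2=\alpha/2$. By (5), the inflated argmax with $\varepsilon=c_1/\sqrt{2n}$ has instability $1$ almost surely. No bound of order $1/(n\varepsilon)$ is therefore possible.

## C Extension to finitely many bags

**Proposition 12.** In the setting of Theorem 5, replace $w$ by an average $\hat w$ over $B\ge400/\varepsilon^2$ independent bags. Then the classifier $\operatorname{argmax}^\varepsilon(\hat w)$ satisfies
$$\mathbb E\operatorname{inst}(\mathcal D)\le\frac{7\Gamma_N}\varepsilon+2\exp(-B\varepsilon^2/400).$$

*Proof.* Given the data, $\mathbb E\|\hat w-w\|\le B^{-1/2}\le\varepsilon/20$. Changing one bag moves $\hat w$ by at most $\sqrt2/B$. McDiarmid's inequality gives
$$\mathbb P\{\|\hat w-w\|>\varepsilon/10\}\le\exp(-B\varepsilon^2/400),$$
and the same bound holds for $\hat w^{\setminus i}$.

Suppose both errors are at most $\varepsilon/10$, so that each gap changes by at most $\sqrt2\,\varepsilon/10$. By (5), $j^*(w^{\setminus i})\in\hat S^{\setminus i}$. If the outputs are disjoint, (5) then gives
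$$g_i\ge(1-1/\sqrt2-\sqrt2/10)\varepsilon\ge\varepsilon/7.$$
Markov's inequality, (4) and Theorem 5 complete the proof. ∎
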